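# INCREMENTAL GRADIENT METHODS UNDER A GROWTH CONDITION: REMOVING THE CONDITION NUMBER FROM THE NUMBER OF PASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic incremental gradient methods for minimizing an average of $m$ smooth convex functions whose gradients are at most $c$ times the gradient of the average in norm. This growth condition, due to Tseng and Solodov, is known to give linear convergence, but the known rates for a fixed order are no better than those of full-gradient methods. We give a method, with momentum terms and an adaptive restart rule, that halves the distance to the solution set every $O(c+\sqrt{\kappa/m})$ passes, where $\kappa$ is the condition number. It visits the functions in any order and uses one gradient per visit. For $m\ge\kappa/c^2$ the number of passes is thus independent of $\kappa$, whereas full-gradient methods need order $\sqrt\kappa$ passes. The bound is optimal among all deterministic methods whenever $c^2\ge\min\{m,\kappa/m\}$. We also show that a stepsize rule alone can bring the classical incremental gradient iteration down to $\kappa^{o(1)}$ passes, while every constant stepsize can require order $\sqrt\kappa$. Constrained and nonconvex problems are treated as well.

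**Key words.** incremental gradient method, strong growth condition, momentum, adaptive stepsize, oracle complexity

**AMS subject classifications.** 90C25, 90C30, 90C60

## 1. Introduction

We are concerned with minimizing over $\Re^n$ a function

$$f(x)=\frac1m\sum_{i=1}^m f_i(x),\tag{1}$$

where each $f_i$ has a Lipschitz continuous gradient. The classical incremental gradient method moves through the functions one at a time:

$$x_{i+1}:=x_i-\alpha\nabla f_i(x_i),\qquad i=1,\dots,m.\tag{2}$$

It then starts again from $x_{m+1}$. We measure work in *passes*, a pass being $m$ evaluations of component gradients. One evaluation of $\nabla f$ also costs one pass.

The reason for using (2) is the hope that $m$ cheap steps achieve more than one expensive step. Tseng [17] reported experiments in which (2), with a momentum term and an adaptive stepsize, outperformed a conjugate gradient method. To explain why the stepsize stayed large, he considered the growth condition

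$$\max_{i}\|\nabla f_i(x)\|\le c\,\|\nabla f(x)\|.\tag{3}$$

(See also Solodov [15]. In [17], $f$ is the sum, so the constant there is $c/m$, and the condition is imposed near a level set.) This leaves a basic question unanswered: under (3), can a deterministic incremental method be *faster* than every full-gradient method?

The known bounds do not suggest so. Let $\kappa$ denote the condition number, and count the work needed to halve the error. Nesterov's method takes $O(\sqrt\kappa)$ passes, which is optimal for full-gradient methods [12], even when $c=1$. Woodworth and Srebro [19] showed that, for general smooth strongly convex sums, no deterministic incremental method does better. Under the mean-square form of (3), Fan, Thrampoulidis, and Schmidt [6] proved a bound of $O(c\kappa)$ passes for (2), assuming the Polyak–Łojasiewicz inequality instead of convexity. For convex components with a common minimizer, the analysis in [11] gives $O(\kappa)$ passes. These bounds use stepsizes that shrink like $1/m$, so that a pass imitates a single gradient step. (Better bounds hold if every $f_i$ is strongly convex, but then it suffices to minimize $f_1$.)

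The gains that have been proved rely on randomization. With independent sampling, the growth condition gives bounds that do not involve $m$ [14], such as $O(c^2\sqrt\kappa)$ gradient evaluations in expectation [18]. Random reshuffling is compared with independent sampling in [10]. Without the growth condition, randomized variance reduction takes $O(1+\sqrt{\kappa/m})$ passes [1]. None of these results applies when the order is prescribed.

In this paper we answer the question for convex components. Our main result (Propositions 3.3 and 3.4) is a deterministic method that, for every order, halves the distance to the solution set in

$$O\big(c+\sqrt{\kappa/m}\,\big)\ \text{passes}.\tag{4}$$

One can always take $c\le2\sqrt\kappa$ in the mean-square condition, so (4) is never of larger order than $\sqrt\kappa$. For large $m$, it does not depend on $\kappa$ at all. Proposition 4.1 shows that (4) is optimal if $c^2\ge\min\{m,\kappa/m\}$. In the remaining range we do not know whether its second term can be improved.

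In section 5 we return to the iteration (2). One averaging operation per pass gives $O(c^2+\kappa/m)$ passes. With no change to (2) other than the choice of stepsizes, $\kappa^{o(1)}$ passes suffice for fixed $c$ and $\kappa\le m\le\kappa^{O(1)}$, and no constant stepsize can match this. Section 6 covers constrained and weakly convex problems.

The analysis never compares a pass with a gradient step. It rests on a Jensen-type inequality (Lemma 3.1): under the growth condition, making each $f_i$ small at its own point is enough, provided that these points are close together. The required closeness depends on $c$ but not on $\kappa$. To produce such points we combine two known devices. One is Nesterov's momentum in the form given in [2]. The other is the multiplier update of the method of partial inverses and of progressive hedging [13], [16]. Gradient schemes for consensus problems usually let each component work on its own subproblem, as in [9]. Here one iterate travels through all the subproblems, which produces the divisor $m$ in (4).

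In our notation, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm. We write $f^*$ for the minimum value of $f$, $X^*$ for the set of minimizers, and $d(x)$ for the distance from $x$ to $X^*$. The *spread* of points $p_1,\dots,p_m$ with mean $\bar p$ is $(\frac1m\sum_i\|p_i-\bar p\|^2)^{1/2}$. If $h$ is convex and $\nabla h$ is Lipschitz continuous with constant $L$, then [12, Thm. 2.1.5]

$$\frac1{2L}\|\nabla h(y)-\nabla h(x)\|^2\le h(y)-h(x)-\langle\nabla h(x),y-x\rangle\le\frac L2\|y-x\|^2.\tag{5}$$

## 2. Method description

Until section 6 we make the following two assumptions.

*Assumption A.* Each $f_i$ is convex and $\nabla f_i$ is Lipschitz continuous with constant $L$. The set $X^*$ is nonempty and, for some $\mu\in(0,L]$,

$$f(x)-f^*\ge\tfrac\mu2\,d(x)^2\qquad\forall x\in\Re^n.$$

*Assumption B.* For some $c\ge1$,

$$\frac1m\sum_{i=1}^m\|\nabla f_i(x)\|^2\le c^2\|\nabla f(x)\|^2\qquad\forall x\in\Re^n.$$

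We put $\kappa:=L/\mu$ and $\beta:=\sqrt{c^2-1}$. Assumption B is implied by (3), and it is equivalent to

$$\frac1m\sum_{i=1}^m\|\nabla f_i(x)-\nabla f(x)\|^2\le\beta^2\|\nabla f(x)\|^2.\tag{6}$$

It implies that every point of $X^*$ minimizes every $f_i$. Conversely, suppose that Assumption A holds and the $f_i$ have a common minimizer. Since $f(x)-f^*\le\|\nabla f(x)\|d(x)$, we have $f(x)-f^*\le2\|\nabla f(x)\|^2/\mu$, and (5) gives Assumption B with $c^2=4\kappa$.

The method works in cycles of $K$ passes. Besides the running iterate $x_i^t$, it keeps one vector $p_i^t$ for each function.

**Cycle.** The input is a point $y$, scalars $\alpha,\theta>0$, and an integer $K\ge1$. Let $\tau:=\theta/m$ and

$$x^0_{m+1}=\bar x^0=\bar p^0=p_1^0=\dots=p_m^0:=y.$$

For $t=1,\dots,K$, set $\zeta_t:=(t-1)/(t+1)$ and $x_1^t:=x_{m+1}^{t-1}$, and compute, for $i=1,\dots,m$,

$$\begin{aligned}
\hat x_i^t&:=\zeta_tp_i^{t-1}+(1-\zeta_t)x_i^t,\\
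b_i^t&:=\bar x^{t-1}-\tfrac{t-1}{2}\,(p_i^{t-1}-\bar p^{t-1}),\\
x_{i+1}^t&:=\big(x_i^t+\tau b_i^t-\alpha t\,\nabla f_i(\hat x_i^t)\big)/(1+\tau),\\
p_i^t&:=\zeta_tp_i^{t-1}+(1-\zeta_t)x_{i+1}^t.
\end{aligned}\tag{7}$$

At the end of pass $t$, set $\bar x^t:=\frac1m\sum_ix_{i+1}^t$ and $\bar p^t:=\frac1m\sum_ip_i^t$. The output is $\bar p^K$.

The first and last lines of (7) give each function its own momentum term. The pull toward $b_i^t$ reduces the spread of the points $p_i^t$. We call a cycle *admissible* if, for all $i$ and $t$,

$$f_i(p_i^t)\le f_i(\hat x_i^t)+\langle\nabla f_i(\hat x_i^t),p_i^t-\hat x_i^t\rangle+\frac1{4\alpha}\|p_i^t-\hat x_i^t\|^2.\tag{8}$$

By (5), this holds whenever $\alpha\le1/(2L)$.

If $L$, $\mu$, and $c$ are known, we simply repeat cycles with fixed parameters. Otherwise we use the following rule. As in [17], it checks progress only occasionally and does not insist on descent. Doubling a restart period is a familiar device; see, e.g., [7].

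**Incremental gradient method (with momentum terms and adaptive restart).**

*Step 0.* Choose $y^0\in\Re^n$ and $\alpha_0>0$. Set $\alpha:=\alpha_0$, $K:=1$, and $j:=0$.

*Step 1.* Run a cycle from $y^j$ with $\theta=1$. If (8) fails, halve $\alpha$ and repeat Step 1. Otherwise, call the output $y^{j+1}$ and increase $j$ by one.

*Step 2.* If

$$\|\nabla f(y^j)\|\le mK^22^{-j}\|\nabla f(y^0)\|,\tag{9}$$

go to Step 1. Otherwise, replace $y^0$ by whichever of $y^0,\dots,y^j$ has the smallest gradient norm, set $j:=0$, double $K$, and go to Step 1.

## 3. Convergence rate analysis

We need two lemmas. The first converts the growth condition into an inequality between function values. When $c=1$, it is Jensen's inequality.

LEMMA 3.1. *Let $p_1,\dots,p_m\in\Re^n$ have mean $\bar p$ and spread $s$. Then there is a point $z$ with*

$$\|z-\bar p\|\le\beta s,\qquad f(z)\le\frac1m\sum_{i=1}^mf_i(p_i).$$

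*Proof.* Let $z$ minimize $f$ over the closed ball with center $\bar p$ and radius $\beta s$. Then $\langle\nabla f(z),z'-z\rangle\ge0$ for all $z'$ in this ball. Minimizing over $z'$ gives

$$\langle\nabla f(z),\bar p-z\rangle\ge\beta s\|\nabla f(z)\|.\tag{10}$$

Since each $f_i$ is convex and $\sum_i(p_i-\bar p)=0$,

$$\frac1m\sum_if_i(p_i)\ge f(z)+\langle\nabla f(z),\bar p-z\rangle+\frac1m\sum_i\langle\nabla f_i(z)-\nabla f(z),p_i-\bar p\rangle.\tag{11}$$

By (6) and the Cauchy–Schwarz inequality, the last term is at least $-\beta s\|\nabla f(z)\|$. Now apply (10). □

The second lemma shows that a cycle makes both the function values and the spread small. It uses only the convexity of the $f_i$ and (8).

LEMMA 3.2. *Consider an admissible cycle from $y$. Let $F_t:=\frac1m\sum_if_i(p_i^t)$, and let $s$ be the spread of $p_1^K,\dots,p_m^K$. Then, for every $u\in\Re^n$,*

$$\alpha mK(K+1)\big(F_K-f(u)\big)+\frac\theta4(K+1)^2s^2\le(1+\theta)\|y-u\|^2.\tag{12}$$

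*Proof.* Let $a_t:=\alpha t$ and $A_t:=\alpha t(t+1)/2$, so that $A_t=A_{t-1}+a_t$ and $1-\zeta_t=a_t/A_t$. Fix $t$ and $i$, and omit the superscript $t$ from $x_i^t$, $\hat x_i^t$, and $b_i^t$. Let $g:=\nabla f_i(\hat x_i)$, and let $l$ be the linearization of $f_i$ at $\hat x_i$.

We have $p_i^t-\hat x_i=(a_t/A_t)(x_{i+1}-x_i)$ and $a_t^2/(4\alpha A_t)\le1/2$. Hence (8) and $l\le f_i$ give

$$\begin{aligned}
A_tf_i(p_i^t)&\le A_{t-1}l(p_i^{t-1})+a_tl(x_{i+1})+\tfrac12\|x_{i+1}-x_i\|^2\\
&\le A_{t-1}f_i(p_i^{t-1})+a_tf_i(u)+a_t\langle g,x_{i+1}-u\rangle+\tfrac12\|x_{i+1}-x_i\|^2.
\end{aligned}$$

The third line of (7) gives

$$a_t\langle g,x_{i+1}-u\rangle=\langle x_i-x_{i+1},x_{i+1}-u\rangle+\tau\langle b_i-x_{i+1},x_{i+1}-u\rangle.\tag{13}$$

The first term on the right equals $\frac12(\|x_i-u\|^2-\|x_{i+1}-u\|^2-\|x_{i+1}-x_i\|^2)$. Substituting and summing over $i$, we obtain

$$mA_t\big(F_t-f(u)\big)+\tfrac12\|x_{m+1}^t-u\|^2\le mA_{t-1}\big(F_{t-1}-f(u)\big)+\tfrac12\|x_{m+1}^{t-1}-u\|^2+\theta S_t,\tag{14}$$

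where $S_t:=\frac1m\sum_i\langle b_i-x_{i+1},x_{i+1}-u\rangle$.

To bound $S_t$, put

$$w_i^t:=\frac{t+1}2(p_i^t-\bar p^t),\qquad v_i:=\frac{t-1}t\,w_i^{t-1}.$$

Both families have mean zero. By (7), $b_i=\bar x^{t-1}-v_i$ and $w_i^t=v_i+x_{i+1}-\bar x^t$. Therefore

$$b_i-x_{i+1}=(\bar x^{t-1}-\bar x^t)-w_i^t,\qquad x_{i+1}-u=(\bar x^t-u)+(w_i^t-v_i).$$

The cross terms vanish on averaging. Using $\|v_i\|\le\|w_i^{t-1}\|$, we get

$$\begin{aligned}
S_t&=\langle\bar x^{t-1}-\bar x^t,\bar x^t-u\rangle+\frac1m\sum_i\langle v_i-w_i^t,w_i^t\rangle\\
&\le\tfrac12\big(\|\bar x^{t-1}-u\|^2-\|\bar x^t-u\|^2\big)+\frac1{2m}\sum_i\big(\|w_i^{t-1}\|^2-\|w_i^t\|^2\big).
\end{aligned}$$

Together with (14), this shows that

$$E_t:=2mA_t\big(F_t-f(u)\big)+\|x_{m+1}^t-u\|^2+\theta\|\bar x^t-u\|^2+\frac\theta m\sum_i\|w_i^t\|^2$$

is nonincreasing in $t$. The right-hand side of (12) is $E_0$, and the left-hand side is at most $E_K$. □

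The proof does not require the order to be the same in different passes, provided that each $p_i$ is updated with the iterate that follows the visit to $f_i$. We can now prove the main result.

PROPOSITION 3.3. *Under Assumptions A and B, the output $y^+$ of an admissible cycle from $y$ with $\theta=1$ satisfies*

$$d(y^+)^2\le\frac4{K^2}\Big(2\beta^2+\frac1{\alpha m\mu}\Big)d(y)^2.\tag{15}$$

*In particular, if $\alpha=1/(2L)$ and $K=\lceil6\sqrt{c^2+\kappa/m}\,\rceil$, then each cycle at least halves the distance to $X^*$. This distance is then reduced by a factor $\epsilon\in(0,\frac12]$ with*

$$O\big((mc+\sqrt{m\kappa}\,)\log(1/\epsilon)\big)$$

*evaluations of component gradients.*

*Proof.* Let $z$ be given by Lemma 3.1 for $p_1^K,\dots,p_m^K$. Then

$$F_K-f^*\ge\tfrac\mu2d(z)^2,\qquad d(y^+)\le d(z)+\beta s.$$

Apply (12) with $u$ the point of $X^*$ nearest to $y$. This gives

$$\frac{\alpha m\mu K^2}2\,d(z)^2+\frac{K^2}4\,s^2\le2\,d(y)^2.$$

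By the Cauchy–Schwarz inequality,

$$\big(d(z)+\beta s\big)^2\le\Big(\frac2{\alpha m\mu K^2}+\frac{4\beta^2}{K^2}\Big)\cdot2\,d(y)^2,$$

which proves (15). For the stated parameters, the factor in (15) is at most $8/36<1/4$. □

The adaptive rule attains the same rate without knowledge of the constants. We assume that $\alpha_0\ge1/(4L)$, which can always be arranged by enlarging $L$.

PROPOSITION 3.4. *Let $\bar K:=8\sqrt{c^2+\kappa/m}$. Under Assumptions A and B, the method of section 2 keeps $\alpha\ge1/(4L)$ and $K<2\bar K$. For any $\epsilon\in(0,1)$, it finds a point at which $\|\nabla f\|$ is at most $\epsilon$ times its initial value within*

$$1+8\bar K\big\lceil\log_2(4m\bar K^2/\epsilon)\big\rceil+2\bar K\log_2(4\alpha_0L)$$

*passes.*

*Proof.* The stepsize is halved only when it exceeds $1/(2L)$. Thus $\alpha\ge1/(4L)$ throughout, and there are at most $\log_2(4\alpha_0L)$ halvings.

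Suppose that $K\ge\bar K$. By (15), each completed cycle at least halves $d$. Assumption A gives $\frac\mu2d(x)\le\|\nabla f(x)\|\le Ld(x)$, so

$$\|\nabla f(y^j)\|\le2\kappa\,2^{-j}\|\nabla f(y^0)\|.$$

Since $mK^2\ge64\kappa$, the test (9) never fails. Hence $K<2\bar K$ throughout.

Replacing $y^0$ never increases $\|\nabla f(y^0)\|$. So, for each value of $K$, at most $\lceil\log_2(mK^2/\epsilon)\rceil$ cycles are completed before either $K$ is doubled or (9) certifies the required accuracy. Each of these costs $K+1\le2K$ passes, and the values taken by $K$ sum to less than $4\bar K$. Each abandoned cycle costs fewer than $2\bar K$ passes, and the initial gradient costs one. Adding these costs gives the bound. □

## 4. Lower bounds

In this section a *deterministic method* is any procedure that makes $Q$ queries $(i,x)$, receives $(f_i(x),\nabla f_i(x))$ for each, and outputs a point $\tilde x$. The queries and the output may depend arbitrarily on the earlier answers. In particular, the method need not work in passes. The starting point is $0$.

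The division of the queries into rounds below is due to Woodworth and Srebro [19]. We use different functions, chosen to satisfy the growth condition.

PROPOSITION 4.1. *Let $m\ge2$, $8\le c\le\sqrt\kappa$, $Q\ge1$, and $n=m(3Q+1)$. For every deterministic method the following hold.*

(a) *There are convex quadratics satisfying Assumption A and* (3) *for which*

$$d(\tilde x)\ge\tfrac13e^{-24Q/(mc)}\,d(0)>0.$$

(b) *If $c^2\ge m$ and $\kappa\ge16m$, there are convex quadratics satisfying Assumptions A and B for which*

$$d(\tilde x)\ge\tfrac13e^{-4Q/\sqrt{m\kappa}}\,d(0)>0.$$

*Proof.* Let $N:=2Q$ and $q\in[\frac12,1)$. For orthonormal vectors $v_1,\dots,v_N$, define

$$e_1(x):=\langle v_1,x\rangle-1,\qquad e_j(x):=\langle v_j,x\rangle-q\langle v_{j-1},x\rangle\quad(2\le j\le N).$$

Let $\Phi_J:=\frac12\sum_{j\in J}e_j^2$ and $\Phi:=\Phi_{\{1,\dots,N\}}$. The zero set of $\Phi$ is $Z=\{x:\langle v_j,x\rangle=q^{j-1}\ \forall j\}$. The bidiagonal matrix with entries $1$ and $-q$ has its singular values in $[1-q,2]$. Hence $\nabla\Phi_J$ is Lipschitz continuous with constant $4$ and, with $e=(e_1,\dots,e_N)$,

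$$\|\nabla\Phi_J\|\le2\|e\|,\qquad\|\nabla\Phi\|\ge(1-q)\|e\|,\qquad\|e(x)\|\ge(1-q)\operatorname{dist}(x,Z).\tag{16}$$

If $t\le Q$ and $x\perp v_j$ for all $j>t$, then

$$\operatorname{dist}(x,Z)^2\ge q^{2t}\sum_{j=1}^{N-t}q^{2(j-1)}\ge\tfrac12q^{2t}\operatorname{dist}(0,Z)^2.\tag{17}$$

We will also use $q\ge e^{-2(1-q)}$.

(a) Take $q:=1-4/c$. Divide the queries into $t$ consecutive rounds of $\lfloor m/2\rfloor$ queries each, the last possibly shorter. Then $t\le\min\{Q,\,1+3Q/m\}$.

After round $j$, choose a set $I_j$ of $\lceil m/2\rceil$ indices that were not queried in that round. Also choose $v_j$ orthogonal to $v_1,\dots,v_{j-1}$ and to all points queried so far. For $j>t$, choose any $I_j$ of the same size, and choose $v_j$ orthogonal to $\tilde x$ as well. Set

$$f_i:=\tfrac L4\,\Phi_{\{j\,:\,i\in I_j\}}.$$

This construction is not circular. At a query $(i,x)$ in round $j$, the term $e_j$ is absent from $f_i$, and $e_k(x)=0$ for all $k>j$. The answer therefore depends only on choices made before round $j$.

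We have $f=\sigma\Phi$ with $\sigma\ge L/8$. By (16),

$$\|\nabla f_i\|\le\tfrac L2\|e\|\le c\|\nabla f\|,\qquad f(x)\ge\frac L{c^2}d(x)^2\ge\mu\,d(x)^2.$$

Thus Assumption A and (3) hold. By (17),

$$d(\tilde x)/d(0)\ge q^{1+3Q/m}/\sqrt2\ge\tfrac13e^{-24Q/(mc)}.$$

(b) Take $q:=1-2\sqrt{m/\kappa}$. Split $\Re^n$ into $m$ orthogonal blocks of dimension $3Q+1$. Let $f_i$ be $L/4$ times a copy of $\Phi$ whose vectors lie in block $i$. The $\nabla f_i$ are mutually orthogonal, so Assumption B holds because $c^2\ge m$. By (16), $f(x)\ge\frac L{8m}(1-q)^2d(x)^2=\frac\mu2d(x)^2$.

At the $j$th query of $f_i$, choose the $j$th vector of block $i$ orthogonal to its predecessors and to all points queried so far, including the current one. The answer then involves only the first $j$ vectors. At the end, choose the remaining vectors orthogonal to all query points and to $\tilde x$. If $f_i$ was queried $Q_i$ times, then (17) and the convexity of $t\mapsto q^{2t}$ give

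$$\frac{d(\tilde x)^2}{d(0)^2}\ge\frac1{2m}\sum_iq^{2Q_i}\ge\tfrac12q^{2Q/m}\ge\tfrac12e^{-8Q/\sqrt{m\kappa}}.\qquad□$$

If $c^2\ge\kappa/m$ or $\kappa<16m$, then $\sqrt{m\kappa}\le mc$ and part (a) matches Proposition 3.3. If $c^2\ge m$ and $\kappa\ge16m$, the two parts together match it. Thus, for $8\le c\le\sqrt\kappa$, $c^2\ge\min\{m,\kappa/m\}$, and $\epsilon\le1/9$, the deterministic complexity in high dimension is

$$\Theta\big((mc+\sqrt{m\kappa}\,)\log(1/\epsilon)\big).$$

## 5. Stepsize analysis for the classical iteration

We now show that much of this gain is available from (2), which stores only a few vectors. For a pass of (2) from $x_1=x$ with $\alpha\le1/L$, define

$$D(\alpha):=2\alpha\Big(\sum_{i=1}^mf_i(x_i)-mf^*\Big).$$

Let $f_i^*:=\min f_i$, so that $\sum_if_i^*=mf^*$. Let $u\in X^*$ and $g_i:=\nabla f_i(x_i)$. By (5),

$$\|g_i\|^2\le2L\big(f_i(x_i)-f_i^*\big),\qquad\langle g_i,x_i-u\rangle\ge f_i(x_i)-f_i^*+\frac{\|g_i\|^2}{2L}.$$

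The second inequality gives $\|x_{i+1}-u\|^2\le\|x_i-u\|^2-2\alpha(f_i(x_i)-f_i^*)$. Hence

$$\|x_i-u\|\le\|x-u\|,\qquad\|x_{m+1}-u\|^2\le\|x-u\|^2-D(\alpha).\tag{18}$$

The first inequality and convexity give $\|x_{i+1}-z\|^2\le\|x_i-z\|^2+2\alpha(f_i(z)-f_i^*)$ for every $z\in\Re^n$. Hence

$$\|x_i-z\|^2\le\|x-z\|^2+2\alpha m\big(f(z)-f^*\big).\tag{19}$$

Below, $\bar x$ and $s$ denote the mean and the spread of $x_1,\dots,x_m$.

PROPOSITION 5.1. *Under Assumptions A and B, run* (2) *from $x$ with $\alpha=1/L$, and let $x^+:=(\bar x+x_{m+1})/2$. Then*

$$d(x^+)^2\le\Big(1-\frac1{2(c^2+\kappa/m)}\Big)d(x)^2.$$

*Proof.* Let $u\in X^*$ be nearest to $x$. Put $R:=d(x)$, $P:=D(\alpha)+s^2$, and $\Lambda:=\beta^2+\kappa/m$. Since $\|\bar x-u\|^2=\frac1m\sum_i\|x_i-u\|^2-s^2$, (18) and convexity give

$$d(x^+)^2\le R^2-P/2.$$

The point $z$ of Lemma 3.1 satisfies $D(\alpha)\ge(m/\kappa)d(z)^2$. Hence $d(\bar x)^2\le(d(z)+\beta s)^2\le\Lambda P$. Since $d^2$ is convex and $d(x_{m+1})\le R$,

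$$d(x^+)^2\le(R^2+\Lambda P)/2.$$

Use the first bound if $P\ge R^2/(1+\Lambda)$, and the second otherwise. □

Next we do without averaging. Suppose that $f^*$ is known, as in training to zero error, and consider the following stepsize rule. From the current point $x$, run a trial pass of (2) with each of the stepsizes

$$\alpha=2^{-k}/L,\qquad k=0,1,\dots,\lfloor\log_2m\rfloor.$$

Accept the end point $x^+$ of a trial with the largest $D(\alpha)$.

PROPOSITION 5.2. *Under Assumptions A and B, this rule gives*

$$d(x^+)^2\le\Big(1-\frac1{14(\Gamma+\kappa/m)}\Big)d(x)^2,\qquad\Gamma:=9c^2\exp\sqrt{8\ln(3c)\ln(4\kappa)}.$$

*Proof.* We may assume that $R:=d(x)>0$. By (18), it suffices to find a trial with $D(\alpha)\ge R^2/(14(\Gamma+\kappa/m))$. Define the nonincreasing function

$$\phi(r):=\min\{f(z)-f^*:\|z-x\|\le r\}.$$

We first claim that

$$2\alpha m\,\phi(r)\le3r^2\quad\Longrightarrow\quad D(\alpha)\ge2\alpha m\,\phi(3cr).\tag{20}$$

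Indeed, let $z$ attain $\phi(r)$. By (19), $\|x_i-z\|\le2r$ for all $i$, so $\|\bar x-z\|^2+s^2\le4r^2$. The point supplied by Lemma 3.1 is within $\|\bar x-z\|+\beta s\le2cr$ of $z$, and hence within $3cr$ of $x$. This proves (20).

Let $J:=\lceil\sqrt{\ln(4\kappa)/(2\ln(3c))}\,\rceil$, so that $(3c)^{2J}(4\kappa)^{1/J}\le\Gamma$. Let $r_j:=\frac12R(3c)^{-j}$. By Assumption A, $\phi(r_0)\ge\mu R^2/8$ and $\phi(r_J)\le LR^2/2$. Thus some $r\in\{r_1,\dots,r_J\}$ satisfies

$$\phi(r)\le(4\kappa)^{1/J}\phi(3cr).$$

Put $\alpha_*:=3r^2/(2m\phi(r))$, and let $\underline\alpha$ be the smallest trial stepsize, so that $1\le\underline\alpha mL<2$. There are three cases.

(i) $\alpha_*\ge1/L$. By (20), $D(1/L)\ge2m\phi(r_0)/L\ge mR^2/(4\kappa)$.

(ii) $\underline\alpha\le\alpha_*<1/L$. Some trial stepsize lies in $(\alpha_*/2,\alpha_*]$. For it, (20) gives $D(\alpha)\ge\frac32r^2(4\kappa)^{-1/J}\ge3R^2/(8\Gamma)$.

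(iii) $\alpha_*<\underline\alpha$. Then $f(x)-f^*\ge\phi(r)>\frac34Lr^2$. Consider the trial with $\alpha=\underline\alpha$. By (5),

$$f_i(x)-f_i^*\le2\big(f_i(x_i)-f_i^*\big)+L\|x-x_i\|^2,\qquad\|x-x_i\|^2\le m\alpha^2\sum_k\|g_k\|^2\le\alpha mL\,D(\alpha).$$

Averaging over $i$ gives

$$f(x)-f^*\le\Big(\frac1{\alpha mL}+\alpha mL\Big)L\,D(\alpha)\le\tfrac52L\,D(\alpha).$$

Hence $D(\alpha)\ge\frac3{10}r^2\ge3R^2/(40\Gamma)$.

In each case the required bound holds. □

For fixed $c$ we have $\Gamma=\kappa^{o(1)}$. Counting the discarded trials, the rule halves $d$ in $\kappa^{o(1)}$ passes when $\kappa\le m\le\kappa^{O(1)}$. The next result shows that the stepsize has to vary. It uses slowly rotating lines, a familiar hard case for cyclic projections (see, e.g., [5]).

PROPOSITION 5.3. *For every $m\ge2$ and $\kappa\ge40$, there are quadratics on $\Re^3$ satisfying Assumption A and* (3) *with $c=2$ that have the following property. For every constant $\alpha>0$ there is a starting point $x\notin X^*$ from which $t$ passes of* (2) *end at distance at least $(1-2\pi/\sqrt\kappa)^t\,d(x)$ from $X^*$, for all $t$.*

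*Proof.* Let $\omega:=\pi/m$ and

$$f_i(\xi_1,\xi_2,\xi_3):=\tfrac L2(\xi_1\cos i\omega+\xi_2\sin i\omega)^2+\tfrac\mu2\xi_3^2.$$

Then $f=\frac L4(\xi_1^2+\xi_2^2)+\frac\mu2\xi_3^2$, and the assumptions hold. A pass is a linear map, so it suffices to find a real eigenvalue of modulus at least $1-2\pi/\sqrt\kappa$.

Put $a:=\alpha L$. If $ma\le2\pi\sqrt\kappa$, the third coordinate has the eigenvalue $(1-a/\kappa)^m\ge1-2\pi/\sqrt\kappa$.

Otherwise, consider the first two coordinates. There the pass acts as $-M^m$, where $M$ is $\operatorname{diag}(1-a,1)$ times the rotation by $-\omega$. The characteristic polynomial of $M$ is

$$\chi(\lambda)=(\lambda-1)(\lambda-1+a)+(2-a)(1-\cos\omega)\lambda.$$

Let $\delta:=2\omega^2/a$. Then $\delta\le a/2$ and $m\delta<\pi/\sqrt\kappa<1$, so $\chi(1-\delta)\le-\delta(a-\delta)+\omega^2\le0$. Hence $M$ has a real eigenvalue $\lambda\ge1-\delta$, and $\lambda^m\ge1-\pi/\sqrt\kappa$. □

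## 6. Extension to constrained and nonconvex problems

Suppose first that $f$ is minimized over a nonempty closed convex set $\mathcal X$, and let $f^*$, $X^*$, and $d$ refer to this problem. Tseng [17, section 5] doubted that his growth analysis extends to this case, because it makes every $\nabla f_i$ vanish at a solution. The following assumption requires the gradients to agree there, but not to vanish.

*Assumption C.* Assumption A holds with its last inequality required only on $\mathcal X$. For some $\beta\ge0$, every $x\in\mathcal X$, and every $v$ in the normal cone to $\mathcal X$ at $x$,

$$\frac1m\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\beta^2\|\nabla f(x)+v\|^2.$$

PROPOSITION 6.1. *Let Assumption C hold, and replace the right-hand side of the third line of* (7) *by its projection onto $\mathcal X$. Then every admissible cycle from $y\in\mathcal X$ with $\theta=1$ satisfies* (15).

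*Proof.* The points $x_i^t$, $\hat x_i^t$, and $p_i^t$ lie in $\mathcal X$. For $u\in\mathcal X$, the projection inequality gives (13) with "$\le$" in place of "$=$". Hence Lemma 3.2 holds for such $u$.

In Lemma 3.1, let $z$ minimize $f$ over the intersection of $\mathcal X$ with the ball. If $\beta s>0$, then $\bar p\in\mathcal X$ is interior to the ball. The sum rule for normal cones then gives a normal $v$ to $\mathcal X$ at $z$ with $\langle\nabla f(z)+v,z'-z\rangle\ge0$ for all $z'$ in the ball. Since $\langle v,\bar p-z\rangle\le0$,

$$\langle\nabla f(z),\bar p-z\rangle\ge\beta s\|\nabla f(z)+v\|.$$

If $\beta s=0$, this holds with $v=0$. By (11) and Assumption C, Lemma 3.1 holds with $z\in\mathcal X$. The proof of (15) now applies unchanged. □

We return to the unconstrained problem and drop convexity. Suppose that each $\nabla f_i$ is Lipschitz continuous with constant $L$ and that each $f_i+\frac\nu2\|\cdot\|^2$ is convex, where $0<\nu\le L$. (The value $\nu=L$ is always valid.) Let $y^{j+1}$ be the output of one cycle from $y^j$ applied to the functions $h_i:=f_i+\nu\|\cdot-y^j\|^2$, with

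$$\alpha=\frac1{6L},\qquad K=\Big\lceil16\sqrt{c^2+L/(\nu m)}\,\Big\rceil,\qquad\theta=\frac{\nu\alpha mK(K+1)}8.$$

PROPOSITION 6.2. *Suppose in addition that Assumption B holds and that $\Delta:=f(y^0)-\inf f<\infty$. Then there are points $u^j$ with*

$$\|y^j-u^j\|=\frac{\|\nabla f(u^j)\|}{2\nu},\qquad\sum_{j=0}^\infty\|\nabla f(u^j)\|^2\le8\nu\Delta.$$

*In particular, $\nabla f(y^j)\to0$.*

*Proof.* Each $h_i$ is strongly convex with modulus $\nu$, and $\nabla h_i$ is Lipschitz continuous with constant $3L$. So the cycle is admissible. Let $u=u^j$ minimize $h:=\frac1m\sum_ih_i$, and let $R:=\|y^j-u\|$. Then

$$\nabla f(u)=2\nu(y^j-u),\qquad\nabla h_i(u)=\nabla f_i(u)-\nabla f(u).$$

Put $G:=\frac1m\sum_ih_i(p_i^K)-h(u)$. Strong convexity with (6), and Lemma 3.2, give respectively

$$G\ge\frac\nu2\|y^{j+1}-u\|^2-2\beta\nu Rs,\qquad G\le\frac{6LR^2}{mK^2}+\frac{\nu R^2}8-\frac{\nu K^2s^2}{32}.$$

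Since $2\beta Rs-K^2s^2/32\le32\beta^2R^2/K^2$, it follows that

$$\|y^{j+1}-u\|^2\le2R^2\Big(\frac18+\frac{6L}{\nu mK^2}+\frac{32\beta^2}{K^2}\Big)\le\frac{R^2}2.$$

Let $V(y):=\min_x\{f(x)+\nu\|x-y\|^2\}$, so that $\inf f\le V\le f$. Then

$$V(y^{j+1})\le f(u)+\tfrac\nu2R^2=V(y^j)-\frac{\|\nabla f(u^j)\|^2}{8\nu}.$$

Summing over $j$ gives the bound. The last claim follows from the Lipschitz continuity of $\nabla f$. □

Thus, for $\epsilon^2\le\nu\Delta$, within $O((c\nu+\sqrt{L\nu/m}\,)\Delta/\epsilon^2)$ passes some $y^j$ lies within $\epsilon/(2\nu)$ of a point with gradient norm at most $\epsilon$. This is the stationarity criterion of [4]. For comparison, the accelerated full-gradient bound in [3], which concerns the gradient at the computed point itself, has the factor $\sqrt{L\nu}$.

## 7. Implementation issues and limitations

The cycle (7) stores $m+O(1)$ vectors, as do aggregated gradient methods [8]. Each visit costs one gradient and $O(n)$ arithmetic operations. The test (8) adds two function values per visit and can be omitted when $L$ is known. The methods of section 5 store $O(1)$ vectors. All our results are worst-case bounds, and we report no experiments.

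The gain over full-gradient methods requires $c\ll\sqrt\kappa$. Consider, for instance, quadratics with a common minimizer and commuting Hessians $H_i$, as in deconvolution from several periodically blurred frames. If each $H_i$ is at most $c$ times the mean Hessian, then (3) holds, however ill conditioned that mean is and even if every $H_i$ is singular. In contrast, for least squares with one equation per component and rows of equal norm, the best constants satisfy $c^2=\kappa$, and (4) gives no gain.

Two questions remain open. The first is the exact deterministic complexity when $c^2<\min\{m,\kappa/m\}$. The second is whether a stepsize rule for the unmodified iteration (2) can remove the dependence of $\Gamma$ on $\kappa$ altogether.
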